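\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\bp}{{\bf p}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Nonstationary queues: Two-sided estimation of the rate of convergence by the averaged process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study birth and death processes with intensities $\lambda_na(t)$, $\mu_nb(t)$, where $a,b$ are asymptotically periodic with mean one and $\lambda_n,\mu_n$ are bounded away from $0$ and $\infty$. Suppose that the periods coincide, that the process is finite or underloaded, and that the sum $\Sigma$ of the squared increments of the rates is finite. Then the exact rate of convergence equals the spectral gap of the time-averaged process up to a factor $e^{C\Sigma}$, where $C$ depends only on the period and on the bounds for the rates. The order of this exponent is optimal. If the rates also have limits, the ratio tends to $1$ in heavy traffic. For arbitrary periods and increments tending to zero, we give a necessary and sufficient condition for exponential convergence.
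\end{abstract}

\section{Introduction.}

The transient distribution of a queue is seldom computable, so one needs to know how soon the limiting regime may be used in its place. For homogeneous birth and death processes (BDPs) this is well understood. The rate of convergence is the spectral gap, which is known up to a universal factor for arbitrary intensities \cite{mic,chen,cs}.

For nonhomogeneous BDPs the principal tool is Zeifman's method of the logarithmic norm \cite{z95}. Granovsky and Zeifman \cite{gz} applied it to the intensities $\lambda_na(t)$, $\mu_nb(t)$ with asymptotically periodic $a,b$. Their Theorem 1 gives weak ergodicity, quasi-ergodicity and a lower bound on the rate. It requires that $\lambda_n,\mu_n$ have positive limits, that $\lambda_{k-1}\mu_{k+1}\ge\lambda_k\mu_k$ for all $k$, that the load is below $1/\Delta$ for some $\Delta>1$, and that a further inequality links $\Delta$ to all the rates. Later work covers wider classes of chains and gives two-sided bounds \cite{zk,zsk,three}. The weights in these logarithmic norm bounds do not depend on time. The bounds are exact when all column sums of a certain matrix can be made equal, as for finite homogeneous BDPs. In general they may give no positive rate at all (Section 5). Expansions in the period for a fixed finite system can be found in \cite{mss}. We know of no earlier estimate that has the correct order uniformly over state-dependent rates and over the size of the system.

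In this paper we obtain such an estimate, for rates bounded away from $0$ and $\infty$ and for $a,b$ with positive means and a common period. If the process is finite or underloaded, its exact rate $\beta$ and the spectral gap $\bar\beta$ of the time-averaged process satisfy
\[
e^{-C\Sigma}\,\bar\beta\le\beta\le e^{C\Sigma}\,\bar\beta ,
\]
whenever the sum $\Sigma$ of the squared increments of $\lambda_n,\mu_n$ is finite. No monotonicity is needed, and neither the period nor the amplitude of the oscillations has to be small. Both exponents have the best possible order. For arbitrary periods we show that the two structural conditions of \cite[Theorem 1]{gz} are not needed for exponential weak ergodicity or for quasi-ergodicity. We do not evaluate $C$ numerically, and for incommensurable periods we do not estimate the size of the rate.

The main new step is a comparison of the periodic regime with the stationary measure of the averaged process, in which the first-order errors cancel. For level-independent queues, related asymptotics are due to Margolius \cite{mar}. Several ingredients are borrowed. The use of contracting positive operators comes from random walks on a strip \cite{bg,dg}. Differentiating the variance with respect to a moving measure, and comparing that measure with a fixed one, is the approach of Saloff-Coste and Z\'u\~niga \cite{sz}. Square summability plays a role similar to its role in the Hartman--Wintner theorem \cite{hw}.

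\section{Preliminaries.}

Let $X(t)$ be a BDP on $E=\{0,\dots,N\}$, $1\le N\le\infty$, with the generator
\[
(Lh)_n=a(t)\lambda_n(h_{n+1}-h_n)+b(t)\mu_n(h_{n-1}-h_n).
\]
Here $\mu_0=0$, and $\lambda_N=0$ if $N<\infty$. Terms with these zero coefficients are omitted. As in \cite{gz}, the functions $a,b\ge0$ are locally integrable and
\[
a=a_1+a_2,\qquad b=b_1+b_2,\qquad \xi(t):=|a_2(t)|+|b_2(t)|\to0,
\]
where $a_1,b_1$ have periods $T_1,T_2$ and are necessarily nonnegative. We assume that their means are positive and absorb them into $\lambda_n,\mu_n$, so that {\it both means equal $1$}. Throughout,
\begin{equation}\label{M}
M^{-1}\le\lambda_n,\ \mu_{n+1}\le M,\qquad 0\le n<N .
\end{equation}
Put $\rho_n=\lambda_n/\mu_{n+1}$ and
\[
\ve_0=1,\qquad \ve_n=|\lambda_n-\lambda_{n-1}|+|\mu_n-\mu_{n-1}|,\qquad \Sigma=\sum_{n\in E}\ve_n^2\ge1 .
\]

The state probabilities solve $\dot\bp=L^\top\bp$. We write $U(t,s)$ for the Cauchy operator of this system, $U_1(t,s)$ for that of the process driven by $a_1,b_1$, and $\bp^{[i]}$ for the solution with $X(0)=i$. The $l_1$-norm is denoted by $\|\cdot\|$. By (\ref{M}), the number of jumps in a bounded interval is dominated by a Poisson variable, and $L$ is bounded in every space with geometric weights. Hence solutions of the Kolmogorov systems that grow at most geometrically in $n$ are represented by the transition probabilities.

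\begin{definition}
The BDP is {\bf weakly ergodic} if $\|\bp^{(1)}(t)-\bp^{(2)}(t)\|\to0$ for any two initial distributions. It is {\bf quasi-ergodic} if $t^{-1}\int_0^t\bp(u)\,du$ has an $l_1$-limit independent of $\bp(0)$, and {\bf null-ergodic} if $p_n(t)\to0$ for all $n$ and $\bp(0)$. It has {\bf decay rate} $\beta$ if
\[
t^{-1}\log\|\bp^{[i]}(t)-\bp^{[j]}(t)\|\to-\beta\quad\mbox{for all }i\ne j .
\]
\end{definition}

We use the method of \cite{z95,gz} with time-dependent weights. The tails $y_k=\sum_{n>k}(p^{(1)}_n-p^{(2)}_n)$, with $y_{-1}=y_N=0$, satisfy
\begin{gather}
\dot y_k=a\lambda_k(y_{k-1}-y_k)+b\mu_{k+1}(y_{k+1}-y_k),\qquad 0\le k<N,\label{y}\\
2\sup_k|y_k|\le\|\bp^{(1)}-\bp^{(2)}\|\le2\sum_k|y_k| .\label{yp}
\end{gather}
Let $d_k(t)>0$ be absolutely continuous, with $d_{k\pm1}/d_k$ bounded and $\sup_k|\dot d_k/d_k|$ locally integrable. The system for $(d_ky_k)$ has nonnegative off-diagonal entries and column sums $-\alpha_k$, where
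\begin{equation}\label{al}
\alpha_k(t)=a\lambda_k+b\mu_{k+1}-a\lambda_{k+1}\frac{d_{k+1}}{d_k}-b\mu_k\frac{d_{k-1}}{d_k}-\frac{\dot d_k}{d_k}.
\end{equation}
Its logarithmic norm is therefore $-\inf_k\alpha_k$, and
\begin{equation}\label{ln}
\sum_kd_k(t)|y_k(t)|\le e^{-\int_s^t\inf_k\alpha_k(u)\,du}\sum_kd_k(s)|y_k(s)| .
\end{equation}

The {\it averaged process} is obtained by replacing $a,b$ with $1$. Its reversible measure is given by $\pi_{n+1}=\rho_n\pi_n$, and we normalize it whenever it is summable. Put $c_n=\lambda_n\pi_n=\mu_{n+1}\pi_{n+1}$. For a probability vector $x$ let
\[
\Gamma_{kl}[x]=x[0,k\wedge l]\;x(k\vee l,N]
\]
be the covariance of the indicators of $(k,N]$ and $(l,N]$. Then $\Var_xh=\sum_{k,l}\Gamma_{kl}[x](h_{k+1}-h_k)(h_{l+1}-h_l)$. Thus the spectral gap $\bar\beta=\inf_h\sum_kc_k(h_{k+1}-h_k)^2/\Var_\pi h$ satisfies
\begin{equation}\label{R}
1/\bar\beta=\|R\|_2,\qquad R_{kl}=\Gamma_{kl}[\pi]/\sqrt{c_kc_l},
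\end{equation}
where $\|\cdot\|_2$ is the operator norm in $l_2$. We shall use Schur's test: a symmetric matrix $R$ with nonnegative entries has norm at most $s$ if $Rx\le sx$ for some positive sequence $x$.

{\it In the three lemmas below, $a$ and $b$ are $T$-periodic.} The mean over a period is $\av{\cdot}$, and $\osc$ is the maximum minus the minimum over a period. In the whole paper, $C$ and the constants in $O(\cdot)$ depend only on $M$ and $T$, while $K$ may depend on the process. For $N<\infty$ the transition matrix over a period is positive. So the forward system has a positive periodic solution, unique up to a factor.

\begin{lemma}\label{loc}
Let $N<\infty$, and allow $\lambda_n,\mu_n$ to be continuous $T$-periodic functions satisfying (\ref{M}). Let $\tilde\lambda_n,\tilde\mu_n$ be another such family, differing from the first by factors in $[e^{-\delta_n},e^{\delta_n}]$. Then the positive periodic solutions satisfy
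\[
\osc\log(\tilde p_n/p_n)\le C\sum_j\theta^{|n-j|}\delta_j,\qquad\theta=\tanh(MT)<1 .
\]
\end{lemma}

\pf Changing the rates one state at a time, we may assume that they differ only at $j$. Put $H_n=\osc\log(\tilde p_n/p_n)$ and $r_n=a\lambda_n+b\mu_n$. We have
\begin{equation}\label{ker}
p_n(t)=\int_{t-T}^t\frac{e^{-\int_s^tr_n}}{1-e^{-T\av{r_n}}}\,g_n(s)\,ds,\qquad g_n=a\lambda_{n-1}p_{n-1}+b\mu_{n+1}p_{n+1}.
\end{equation}
The ratio of any two values of this kernel is at most $e^{2MT}$. By Birkhoff's theorem \cite{bir}, such a kernel contracts Hilbert's projective metric by the factor $\theta$. That is, for $n\neq j$, the inequalities $ug_n\le\tilde g_n\le vg_n$ with constants $u,v>0$ imply $H_n\le\theta\log(v/u)$.

Let $n>j$. The process killed on leaving $[n,N]$ has monodromy of norm less than $1$. So $(p_n,\dots,p_N)$ is a linear order-preserving function of the inflow $a\lambda_{n-1}p_{n-1}$, and this function is the same for both families. If the ratio of the inflows lies in $[u,v]$, then so do $\tilde p_k/p_k$ for $k\ge n$, and hence so does $\tilde g_n/g_n$. Therefore
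\[
H_{j+1}\le\theta(H_j+2\delta_j),\qquad H_n\le\theta H_{n-1}\quad(n>j+1).
\]
The same holds to the left of $j$. This argument also shows that $\tilde g_j/g_j$ lies between $e^{-\delta_j}\min(\tilde p_j/p_j)$ and $e^{\delta_j}\max(\tilde p_j/p_j)$. The two kernels (\ref{ker}) at $j$ differ by a factor $e^{O(\delta_j)}$. Thus $H_j\le\theta(H_j+2\delta_j)+C\delta_j$, that is, $H_j=O(\delta_j)$. \eop

Put $\kappa_n=\mu_n-\lambda_n$, and define a periodic function $w$ by
\begin{equation}\label{w}
\dot w=a-b,\qquad\av{bw}=0 .
\end{equation}
Then $w(t_0)=0$ for some $t_0$, $|w|\le T$, and for every continuous $\varphi$
\begin{equation}\label{phi}
\av{(a-b)\varphi(w)}=0 .
\end{equation}
For a periodic solution $\bp^*$ of the forward system put $q_n=p^*_n/\pi_n$ and $J_n=aq_n-bq_{n+1}$. The flux from $n$ to $n+1$ is $c_nJ_n=-\frac{d}{dt}p^*[0,n]$, so
\begin{equation}\label{J}
\dot q_n=\mu_nJ_{n-1}-\lambda_nJ_n,\qquad\av{J_n}=0 .
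\end{equation}

\begin{lemma}\label{first}
There is $\theta=\theta(M,T)\in(0,1)$ with the following property. Put $\omega_n=\sum_j\theta^{|n-j|}\ve_j$. For any $N\le\infty$ there is a positive periodic solution $\bp^*$ such that, with $\gamma_n=q_n(t_0)$,
\[
q_n(t)=\gamma_ne^{\kappa_nw(t)+O(\omega_n)},\qquad\gamma_{n+1}=\gamma_ne^{O(\omega_n)} .
\]
\end{lemma}

Note that $\ve_n\le\omega_n\le C$, $\theta\omega_n\le\omega_{n\pm1}$ and $\sum\omega_n^2\le C\Sigma$. Also, $\ve_n\to0$ implies $\omega_n\to0$.

\medskip
\pf Let $N<\infty$. We construct a nearby process with an explicit periodic solution. Put $I_n(t)=\int_0^{w(t)}e^{\kappa_nx}dx$ and
\[
\tilde q_n=1+\mu_nI_{n-1}-\lambda_nI_n+C_0\ve_n=e^{\kappa_nw}+\mu_n(I_{n-1}-I_n)+C_0\ve_n .
\]
Since $I_{n-1}-I_n=O(\ve_n)$, we can choose $C_0=C_0(M,T)$ so that $0\le\tilde q_n-e^{\kappa_nw}\le2C_0\ve_n$. The rates
\[
\tilde\lambda_n=\lambda_ne^{\kappa_nw}/\tilde q_n,\qquad\tilde\mu_n=\mu_ne^{\kappa_{n-1}w}/\tilde q_n
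\]
differ from $\lambda_n,\mu_n$ by factors $e^{O(\ve_n)}$. With these rates, the flux of the vector $(\pi_n\tilde q_n)$ from $n$ to $n+1$ is $c_n(a-b)e^{\kappa_nw}=c_n\dot I_n$. Moreover, $\frac d{dt}\pi_n\tilde q_n=c_{n-1}\dot I_{n-1}-c_n\dot I_n$. So this vector solves the modified forward system. Lemma \ref{loc}, with a larger $M$, gives the first formula. The second follows from it, from $\av{aq_n}=\av{bq_{n+1}}$ and from (\ref{phi}).

For $N=\infty$, truncate the process at $N'$ by setting $\lambda_{N'}=0$, and take $\gamma_0=1$. Truncation increases $\omega_n$ by at most $C\theta^{N'-n}$. Each $q_n$ is bounded and equicontinuous as $N'\to\infty$, and any subsequential limit has the required properties. \eop

Multiplying the estimates for $\gamma_{n+1}/\gamma_n$ would lead to $\sum\ve_n$. The next lemma shows that the first-order terms cancel.

\begin{lemma}\label{second}
For $m\le n$,
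\[
\log(\gamma_n/\gamma_m)=O\Big(\omega_m+\omega_n+\sum_{k=m}^n\omega_k^2\Big).
\]
\end{lemma}

\pf For $|\sigma|\le M$ put $z=e^{-\sigma w}$ and $\zeta=\int_0^we^{-\sigma x}dx$, so that $\dot\zeta=(a-b)z$ and $z=1-\sigma\zeta$. Define
\[
V_k(\sigma)=\av{bq_kz}-\mu_k\av{J_{k-1}\zeta}=\av{aq_kz}-\lambda_k\av{J_k\zeta}.
\]
The two expressions agree by (\ref{J}), because $\frac d{dt}(q_k\zeta)$ has mean zero. Use the second for $V_k$ and the first for $V_{k+1}$. Since $\av{J_k}=0$, we obtain the identity
\begin{equation}\label{V}
V_k(\sigma)-V_{k+1}(\sigma)=(\mu_{k+1}-\lambda_k-\sigma)\av{J_k\zeta}.
\end{equation}
By Lemma \ref{first}, each of $q_{k-1},q_k,q_{k+1}$ equals $\gamma_k(e^{\kappa_kw}+O(\omega_k))$. By (\ref{phi}), both $\av{J_{k-1}\varphi(w)}$ and $\av{J_k\varphi(w)}$ are then $O(\gamma_k\omega_k\max|\varphi(w)|)$. Consequently,
\[
W_k:=V_k(\kappa_k)=\gamma_k(1+O(\omega_k)),
\]
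and for $\sigma$ between $\kappa_k$ and $\kappa_{k+1}$,
\[
V_k'(\sigma)=-\gamma_k\av{bwe^{(\kappa_k-\sigma)w}}+O(\gamma_k\omega_k)=O(\gamma_k\omega_k).
\]
The last equality uses the normalization (\ref{w}). For $\sigma=\kappa_{k+1}$ the first factor on the right of (\ref{V}) is $\lambda_{k+1}-\lambda_k$. Hence both $V_k(\kappa_{k+1})-W_k$ and $V_k(\kappa_{k+1})-W_{k+1}$ are $O(\gamma_k\omega_k^2)$, and so is $W_{k+1}-W_k$.

Choose $\omega^*=\omega^*(M,T)>0$ such that $\omega_k\le\omega^*$ implies $W_k\ge\gamma_k/2$. Put $\hat W_k=W_k$ for such $k$, and $\hat W_k=\gamma_k$ otherwise. In both cases $\hat W_k=\gamma_ke^{O(\omega_k)}$. If $\omega_k,\omega_{k+1}\le\omega^*$, we have shown that $\log(\hat W_{k+1}/\hat W_k)=O(\omega_k^2)$. Otherwise $\omega_k\ge\theta\omega^*$, and the same bound follows from Lemma \ref{first}. Summation over $k$ completes the proof. \eop

We normalize $\bp^*$ whenever it is summable. If $\Sigma<\infty$ and $\pi$ is summable, Lemmas \ref{first} and \ref{second} give
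\begin{equation}\label{cmp}
p^*_n(t)=\pi_ne^{O(\Sigma)} .
\end{equation}
For periodic functions $h_n(t)$ put
\begin{equation}\label{F}
F_k[h]=c_k\av{aq_k(h_{k+1}-h_k)+J_k\,(h_k-h_k(t_0))},\qquad F_{-1}=0 .
\end{equation}
By (\ref{J}), $F_k[h]=c_k\av{aq_kh_{k+1}-bq_{k+1}h_k}$, and integration by parts yields
\begin{equation}\label{dF}
F_k[h]-F_{k-1}[h]=\av{p^*_k\,(\dot h_k+(Lh)_k)} .
\end{equation}

The rest of the paper is arranged as follows. Section 3 contains the main estimate, its refinement in heavy traffic and the criterion for exponential convergence. Section 4 locates the boundary between quasi-ergodicity and null-ergodicity. The last two sections treat particular queues. For the first, constant weights give nothing. The second shows that the dependence on $\Sigma$ is optimal.

\section{Quasi-ergodic BDP}

\begin{theorem}\label{main}
Let $T_1=T_2=T$. Suppose that $N<\infty$, or that

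\noindent a) $\ve_n\to0$, and

\noindent b) $\limsup\rho_n<1$.

\noindent Then there are $\beta>0$ and $T$-periodic weights $d_k(t)$, independent of $a_2,b_2$ and with $g=\inf_{k,t}d_k(t)>0$, such that

\noindent (i) $|\alpha_k(t)-\beta|\le C\xi(t)$ for all $k$ and almost all $t$;

\noindent (ii) the BDP is weakly ergodic, its decay rate is exactly $\beta$, and for $s\le t$
\begin{equation}\label{up}
\|\bp^{(1)}(t)-\bp^{(2)}(t)\|\le\frac2g\,e^{-\beta(t-s)+C\int_s^t\xi}\sum_kd_k(s)|y_k(s)| ;
\end{equation}

\noindent (iii) if $\Sigma<\infty$, then
\begin{equation}\label{two}
e^{-C\Sigma}\,\bar\beta\le\beta\le e^{C\Sigma}\,\bar\beta ,\qquad C=C(M,T).
\end{equation}
\end{theorem}

\pf Unless stated otherwise, we work with the periodic process, $a=a_1$, $b=b_1$.

{\it Step 1: the weights.} Let $N<\infty$. The monodromy matrix of (\ref{y}) is positive and has row sums at most $1$. Write its Perron root as $e^{-\beta T}$, $\beta\ge0$. The positive left eigenvector generates a solution $e^{\beta t}d_k(t)$ of the adjoint system, with $d_k$ positive and periodic. This means that $\alpha_k\equiv\beta$. By (\ref{al}), $\dot d_k/d_k\le M(a+b)$, so $\osc\log d_k\le2MT$. Averaging (\ref{al}) gives
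\[
\beta+\lambda_{k+1}\av{ad_{k+1}/d_k}+\mu_k\av{bd_{k-1}/d_k}\le2M .
\]
Therefore
\begin{equation}\label{har}
0\le\beta\le2M,\qquad d_l(t)\le Cd_k(s)\quad\mbox{for }|k-l|\le1\mbox{ and all }s,t .
\end{equation}
For $N=\infty$ take the pairs $\beta_{N'},d^{N'}$ of the truncated processes, with $d^{N'}_0(0)=1$. By (\ref{har}) and the Arzel\`a--Ascoli theorem they converge along a subsequence. The limit satisfies $\alpha_k\equiv\beta$ and (\ref{har}). Restoring $a_2,b_2$ in (\ref{al}) now gives (i).

{\it Step 2: convergence is not faster than $\beta$.} In this step $a_2,b_2$ may be present. For initial states $i>j$ we have $y_k\ge0$. Let $N'\ge i$, with $N'=N$ in the finite case. The equations (\ref{y}) with $k<N'$ differ from the truncated ones only by the term $b\mu_{N'}y_{N'}\ge0$. Hence $S=\sum_{k<N'}d_k^{N'}y_k$ satisfies $\dot S\ge-(\beta_{N'}+C\xi)S$. Using (\ref{yp}), and then letting $N'\to\infty$ along the subsequence if $N=\infty$, we get
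\begin{equation}\label{low}
\liminf t^{-1}\log\|\bp^{[i]}(t)-\bp^{[j]}(t)\|\ge-\beta .
\end{equation}

{\it Step 3: a lower bound for $\beta$.} If $N=\infty$, Lemma \ref{first} and a) give $p^*_{n+1}/p^*_n=\rho_n(1+o(1))$ uniformly in $t$. By b), $p^*_l\le Kr^{l-k}p^*_k$ for $l\ge k$ and some $r<1$. So $\bp^*$ can be normalized. Put
\[
R_{kl}(t)=\frac{\Gamma_{kl}[\bp^*(t)]}{\sqrt{c^*_kc^*_l}},\quad c^*_k=\min(\lambda_kp^*_k,\mu_{k+1}p^*_{k+1}),\quad P=\sup_t\|R(t)\|_2 .
\]
Since $R_{kl}(t)\le Kr^{|k-l|/2}$, we have $P<\infty$. For finite $N$ this is obvious. The function $h_n=p^{[i]}_n/p^*_n$ is bounded by $1/p_i^*(0)$. Termwise differentiation gives
\[
\frac d{dt}\Var_{\bp^*}h=-\sum_k(a\lambda_kp^*_k+b\mu_{k+1}p^*_{k+1})(h_{k+1}-h_k)^2\le-\frac{a+b}P\Var_{\bp^*}h .
\]
Thus $\|\bp^{[i]}(t)-\bp^*(t)\|\le(\Var_{\bp^*}h)^{1/2}\le Ke^{-t/P}$, and (\ref{low}) implies
\begin{equation}\label{P}
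\beta\ge1/P>0 .
\end{equation}
If $\Sigma<\infty$, then $R_{kl}(t)\le e^{C\Sigma}R_{kl}$ by (\ref{cmp}). With (\ref{R}) this proves the left inequality in (\ref{two}).

{\it Step 4: proof of (ii).} Let $f_0$ be the periodic solution of $\dot f_0+\beta f_0=-a\lambda_0d_0$, and put $f_{k+1}=f_k+d_k$. The relation $\alpha_k\equiv\beta$ reads $\dot d_k+(Lf)_{k+1}-(Lf)_k=-\beta d_k$. By induction,
\begin{equation}\label{f}
\dot f_k+(Lf)_k=-\beta f_k .
\end{equation}
So $f_k(t)=-\int_0^\infty e^{-\beta s}(Lf)_k(t-s)\,ds$. By (\ref{har}), $|(Lf)_k|\le C(a+b)\av{d_k}$. This bounds $\beta\av{|f_k|}$, and then $\av{|\dot f_k|}$ by (\ref{f}). Hence
\begin{equation}\label{osc}
\beta\av{|f_k|}+\osc f_k\le C\av{d_k},\qquad k<N .
\end{equation}
Also by (\ref{f}), $\sum_kp^{[0]}_k(t+nT)f_k(t)=e^{-\beta(t+nT)}f_0(0)$. Let $n\to\infty$. Since $f$ is bounded below, Step 3 and Fatou's lemma give
\begin{equation}\label{mean}
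\sum_kp^*_k(t)f_k(t)\le0,
\end{equation}
with equality if $f(t)$ is bounded.

Let $N=\infty$. If all $f_k(0)$ were nonpositive, this strictly increasing sequence would be bounded and negative, which contradicts the case of equality. So $f_k(0)$ exceeds a positive constant for large $k$. Now (\ref{osc}) and (\ref{har}) give $g>0$. For finite $N$ this is again obvious.

The bound (\ref{up}) follows from (i), (\ref{yp}) and (\ref{ln}). Together with (\ref{low}) it identifies the decay rate. Weak ergodicity follows because finitely supported distributions are dense and $U(t,s)$ is a contraction.

{\it Step 5: an upper bound for $\beta$.} The sum $\sum_l\Gamma_{kl}[\bp^*]d_l$ is the covariance of $f$ and the indicator of $(k,N]$. By (\ref{mean}) it is at most $-\sum_{n\le k}p^*_nf_n$. Therefore
\begin{equation}\label{key}
\beta\sum_l\av{\Gamma_{kl}[\bp^*]\,d_l}\le F_k[f]\le C\av{p^*_k}\av{d_k}.
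\end{equation}
Here the first inequality uses (\ref{dF}) and (\ref{f}), and the second uses (\ref{F}), (\ref{har}), (\ref{osc}) and Lemma \ref{first}. If $\Sigma<\infty$, then (\ref{cmp}) and (\ref{key}) show that $x_k=\sqrt{c_k}\av{d_k}$ satisfies $\beta Rx\le e^{C\Sigma}x$. Schur's test and (\ref{R}) give the right inequality in (\ref{two}). \eop

\begin{remark}
For $N=\infty$ and positive means, the hypotheses of \cite[Theorem 1]{gz} imply a) and b). Commensurable periods reduce to a common one. Since $\beta$ is exact, no choice of weights gives a better exponent. The constant in (\ref{two}) depends neither on $N$ nor on the shape of $a$ and $b$.
\end{remark}

Let $m$ be a median of $\pi$, and put
\[
B=\max\Big\{\sup_{n>m}\pi[n,N]\sum_{k=m}^{n-1}\frac1{c_k},\ \sup_{n<m}\pi[0,n]\sum_{k=n}^{m-1}\frac1{c_k}\Big\}.
\]
Hardy's inequalities give $1/(4B)\le\bar\beta\le2/B$, see \cite{mic,cs}. This expresses the order of the rate directly through $\lambda_n,\mu_n$.

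\begin{corollary}
Under the assumptions of Theorem \ref{main}(iii),
\[
e^{-C\Sigma}/(4B)\le\beta\le2e^{C\Sigma}/B .
\]
\end{corollary}

In heavy traffic the factor $e^{C\Sigma}$ disappears.

\begin{theorem}\label{heavy}
Let $T_1=T_2=T$, $N=\infty$, $\Sigma<\infty$ and $\lim\lambda_n=\lim\mu_n=\mu$. Let $\beta(r)$ and $\bar\beta(r)$ correspond to the rates $r\lambda_n$, $\mu_n$. Then $\beta(r)/\bar\beta(r)\to1$ as $r\uparrow1$.
\end{theorem}

\pf We may take $a=a_1$, $b=b_1$ and $r\ge1/2$. Then (\ref{M}) holds with $2M$, and the $\ve_n$ do not increase. Below, $o(1)$ denotes a quantity that is small uniformly in $t$ when $r$ is close to $1$ and the indices $k,l$ are large. For fixed $r$ we have $R_{kk}\to1/(\mu(1-r))$ as $k\to\infty$. Hence $\bar\beta\to0$ as $r\uparrow1$, and $\beta\to0$ by (\ref{two}).

By Lemmas \ref{first} and \ref{second}, the limit $\gamma=\gamma(r)=\lim\gamma_n=e^{O(\Sigma)}$ exists and $q_k=\gamma(1+o(1))$. We claim that $p^*[0,k]=\pi[0,k](1+o(1))$. If the reversible measure for $r=1$ is summable, both sides are $1-o(1)$ by (\ref{cmp}). If it is not, then $\pi[0,j]/\pi[0,k]=o(1)$ for each fixed $j$. So $p^*[0,k]=\gamma\pi[0,k](1+o(1))$, and letting $k\to\infty$ shows that $\gamma\to1$. The claim follows, and with it
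\begin{equation}\label{G}
\Gamma_{kl}[\bp^*]=\gamma\,\Gamma_{kl}[\pi](1+o(1)),\qquad R_{kl}(t)=R_{kl}(1+o(1)).
\end{equation}

Next let $r\to1$ and $k\to\infty$ along any sequence. By (\ref{har}), the functions $d_{k+j}/\av{d_k}$ converge along a subsequence to a positive periodic solution, of at most geometric growth, of
\[
\dot u_j+\mu a(u_{j+1}-u_j)+\mu b(u_{j-1}-u_j)=0,\qquad j\in\mathbb Z .
\]
For each $t$, the sequence $u(t)$ is harmonic for the random walk whose step is the difference of two independent Poisson variables with mean $\mu T$. This walk is irreducible and recurrent, so $u(t)$ is constant in $j$. The equation then gives $u\equiv1$.

Thus $d_k$ and $d_{k-1}$ equal $\av{d_k}(1+o(1))$, and
\[
(Lf)_k=\av{d_k}\big(\mu(a-b)+(a+b)\,o(1)\big).
\]
Averaging (\ref{f}) gives $\beta\av{f_k}=\av{d_k}o(1)$. By (\ref{osc}), also $\beta f_k=\av{d_k}o(1)$. Integrating (\ref{f}), we find $f_k-f_k(t_0)=-\av{d_k}(\mu w+o(1))$. Now (\ref{F}) and (\ref{phi}) yield
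\begin{equation}\label{Ff}
F_k[f]=\gamma c_k\av{d_k}(1+o(1)).
\end{equation}

Let $R^{(j)}$ be the restriction of $R$ to indices $k,l\ge j$. The norm of a nonnegative definite block matrix is at most the sum of the norms of its diagonal blocks. So
\begin{equation}\label{bl}
\|R^{(j)}\|_2\le\|R\|_2\le\|R^{(j)}\|_2+\sum_{k<j}R_{kk},
\end{equation}
and likewise for $R(t)$. Since $R_{kk}\le\pi[0,k]/c_k$ and $R_{kk}(t)\le e^{C\Sigma}R_{kk}$, the last sum is in both cases at most a constant $K_j$ independent of $r$ and $t$.

Given $\delta>0$, take $j$ large and $r$ close to $1$. From (\ref{P}), (\ref{G}) and (\ref{bl}) we get $1/\beta\le(1+\delta)/\bar\beta+K_j$. From (\ref{G}), (\ref{Ff}), the first inequality in (\ref{key}) and Schur's test we get $\|R^{(j)}\|_2\le(1+\delta)/\beta$. Hence $1/\bar\beta\le(1+\delta)/\beta+K_j$. Since $\beta,\bar\beta\to0$, the theorem follows. \eop

We now allow arbitrary periods. The first half of the next theorem rests on the standard drift and minorization argument; compare \cite{oc}.

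\begin{theorem}\label{crit}
Let $T_1,T_2$ be arbitrary, and let $\ve_n\to0$ if $N=\infty$.

\noindent (i) If $N<\infty$ or $\limsup\rho_n<1$, then the BDP is weakly ergodic and quasi-ergodic, and for some $z>1$, $l>0$, $K$ and all $s\le t$
\begin{equation}\label{geo}
\sum_nz^n|p^{(1)}_n(t)-p^{(2)}_n(t)|\le Ke^{-l(t-s)}\sum_nz^n|p^{(1)}_n(s)-p^{(2)}_n(s)| .
\end{equation}

\noindent (ii) If $N=\infty$ and $\limsup\rho_n\ge1$, then the decay rate is $0$.
\end{theorem}

\pf Let $A_s,B_s$ be the integrals of $a,b$ over $[s,s+\tau]$. Then $A_s/\tau$ and $B_s/\tau$ tend to $1$ as $\tau\to\infty$, uniformly in $s$. Fix $\tau$ and start the process from $n$ at time $s$. Since $\ve_n\to0$, it can be coupled with the walk having the frozen intensities $\lambda_na,\mu_nb$ so that the paths agree on $[s,s+\tau]$ with probability tending to $1$ as $n\to\infty$, uniformly in $s$. The increment of that walk is $Y-Y'$, where $Y,Y'$ are independent Poisson variables with means $\lambda_nA_s,\mu_nB_s$.

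(i) Let $N=\infty$, and choose $z>1$ with $z\limsup\rho_n<1$. By the coupling and Poisson domination,
\[
{\rm E}\big(z^{X(s+\tau)-n}\mid X(s)=n\big)=e^{(z-1)(\lambda_nA_s-\mu_nB_s/z)}+o(1),\qquad n\to\infty .
\]
For a large fixed $\tau$ this is below $1/2$ for all large $n$ and all $s$. Put $v_n=z^n$. Every transition matrix $Q$ over an interval of length $\tau$ then satisfies
\[
Qv\le v/2+K_0,\qquad Q_{n0}\ge\eta\quad\mbox{whenever }v_n\le5K_0,
\]
with common constants $K_0,\eta>0$. The second property comes from paths without births. For finite $N$ both hold with $z=2$. By \cite[Theorem 1.3]{hm}, such a $Q$ strictly contracts differences of probability vectors in the $l_1$-norm with weights $1+\sigma v_n$. Here $\sigma>0$ and the contraction factor depend only on $K_0$ and $\eta$. Iteration gives (\ref{geo}), weak ergodicity and $\sup_t\sum_nz^np^{[0]}_n(t)<\infty$.

Let ${\bf e}_0$ be the unit mass at $0$. By (\ref{geo}) and Duhamel's formula,
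\[
\|\bp^{[0]}(t)-U_1(t,t-u){\bf e}_0\|\le Ke^{-lu}+2M\int_{t-u}^t\xi .
\]
For fixed $u$, the vector $U_1(t,t-u){\bf e}_0$ is a continuous function of the point $(t\bmod T_1,\,t\bmod T_2)$ of the torus, because shifts are continuous in $L_1$. It is therefore almost periodic and has a time average. As $u$ is arbitrary, the averages of $\bp^{[0]}$ satisfy Cauchy's criterion. With weak ergodicity this gives quasi-ergodicity.

(ii) Take initial states $i>j$ and the weights $d_k\equiv1$. Then $|\alpha_k|\le(a+b)\ve_{k+1}$. The system (\ref{y}) is the forward system of the BDP $Z$ with intensities $\lambda_{k+1}a$, $\mu_kb$, with the potential $-\alpha_k$ added.

Fix a large $\tau$. For $s\ge s_0(\tau)$, both $|A_s-\tau|$ and $|B_s-\tau|$ are at most $T_1+T_2+1$. There are arbitrarily large $n$ with $(\mu_n-\lambda_n)\tau\le1$. For these, $\Pr(Y\ge Y')\ge2/5$ by the central limit theorem. The above coupling applies to $Z$ as well. So for a large such $n$, with probability at least $1/3$ the process $Z$ started from $n$ stays above $n/2$ on $[s,s+\tau]$ and ends in $[n,\infty)$. By monotone coupling the same holds for larger starting states. If $n$ is large enough, the integral of $|\alpha_Z|$ along such a path is at most $1$. We may assume that $y_n(s_0)>0$, and the Feynman--Kac formula gives
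\[
\sum_ky_k(t)\ge y_n(s_0)\,(3e)^{-1-t/\tau},\qquad t\ge s_0 .
\]
By Poisson domination, $\sum_{k>Kt}y_k(t)\le e^{-t}$ for a suitable $K$ and large $t$. The remaining sum is at most $(Kt+1)\|\bp^{[i]}(t)-\bp^{[j]}(t)\|$. Since $\tau$ is arbitrarily large, the decay rate is $0$. \eop

\section{Null-ergodic BDPs}

The theorems of \cite{gz} do not cover the critical load, $\rho_n\to1$. For walks on a half-strip with finitely many phases and drift corrections of order $1/n$, a classification is given in \cite{lw}. The following criterion needs no expansion of the rates, and not even their convergence.

\begin{theorem}\label{null}
Let $N=\infty$, $T_1=T_2=T$, $\Sigma<\infty$ and
\begin{equation}\label{H}
\int_0^\infty\big[(\sqrt a-\sqrt{a_1})^2+(\sqrt b-\sqrt{b_1})^2\big]dt<\infty .
\end{equation}

\noindent (i) If $\sum\pi_n=\infty$, the BDP is null-ergodic.

\noindent (ii) If $\sum\pi_n<\infty$, it is weakly ergodic and quasi-ergodic. Moreover, $\|\bp(t)-\bp^*(t)\|\to0$ for the periodic regime $\bp^*$ corresponding to $a_1,b_1$, and for some $\gamma>0$, uniformly in $t$,
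\[
p^*_n(t)\sim\gamma\,\pi_n\,e^{(\mu_n-\lambda_n)w(t)},\qquad n\to\infty .
\]
\end{theorem}

\pf The last formula follows from Lemmas \ref{first} and \ref{second}, whether or not $\pi$ is summable. So $\bp^*$ is summable exactly when $\pi$ is.

First let $\xi\equiv0$. The chain $X(kT)$ is irreducible and aperiodic. The vector $\bp^*(0)$ grows at most geometrically, so it is an invariant measure of this chain. If it is summable, the chain is ergodic, and (ii) follows. If not, the chain is not positive recurrent, because the invariant measure of a recurrent chain is unique up to a factor. Then $p_n(kT)\to0$. Since $p_n(t)\le e^{2MT}p_n(kT)$ for $(k-1)T\le t\le kT$, we get (i).

In general, construct $X$ by thinning two Poisson processes with intensities $Ma$ and $Mb$. Let $H(s)$ be the integral (\ref{H}) taken over $[s,\infty)$. On $[s,t]$, the Hellinger affinity between this pair and the pair with intensities $Ma_1,Mb_1$ is at least $e^{-MH(s)/2}$. Hence
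\[
\sup_{t\ge s}\|U(t,s)-U_1(t,s)\|\le2\sqrt{MH(s)}\to0,\qquad s\to\infty,
\]
and both conclusions carry over. \eop

For example, let $\lambda_n=1$ and $\mu_n=1+x/n$, $x\ge0$, with a common period and under (\ref{H}). This queue is quasi-ergodic for $x>1$ and null-ergodic for $x\le1$.

\begin{remark}
Condition (\ref{H}) cannot simply be dropped. In this example with $x>1$, any positive constant added to $a_1$ makes the process null-ergodic, by (i). Let $a_2$ take the values $1,1/2,1/3,\dots$ in turn, each for a long enough time. Then the time averages of all $p^{[0]}_n$ tend to $0$ along a subsequence, and quasi-ergodicity fails.
\end{remark}

\section{$M_t/M_t/2$ queue with a reserve server}

Suppose that the second server works only when at least three customers are present:
\[
\lambda_n=r,\qquad\mu_1=\mu_2=\tfrac12,\qquad\mu_n=1\quad(n\ge3),\qquad\tfrac12\le r<1 .
\]

\begin{proposition}
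For any $T$-periodic $a,b$ with mean one, the decay rate is positive, and $\beta\sim(1-\sqrt r)^2$ as $r\uparrow1$. If $ab\equiv0$, then $\av{\inf_k\alpha_k}\le0$ for all constant weights with $\inf d_k>0$.
\end{proposition}

\pf For $k,l\ge2$ we have $R_{kl}=\pi[0,k\wedge l]\,r^{|k-l|/2}/(1-r)$. Since $\pi[0,k]\uparrow1$, the norm of $R^{(2)}$ equals that of the Toeplitz matrix $r^{|k-l|/2}/(1-r)$, which is $(1-\sqrt r)^{-2}$. The first assertion now follows from (\ref{bl}) and Theorems \ref{main} and \ref{heavy}.

For constant weights put $\delta=\sup_kd_{k+1}/d_k$. Then $\delta\ge1$, because $\inf d_k>0$. At times when $b=0$ we have $\inf_k\alpha_k=-ar(\delta-1)$. At times when $a=0$ we have $\alpha_1=b(1-d_0/d_1)/2\le b(\delta-1)/2$. So $\av{\inf_k\alpha_k}\le(\delta-1)(\frac12-r)\le0$. \eop

\section{A single-server queue with oscillating arrival rates}

Let $a,b$ be $T$-periodic and not equal almost everywhere, and let
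\begin{equation}\label{ex}
\mu_n=1\quad(n\ge1),\qquad\lambda_n=\exp\big((-1)^n\eta_n+x_n\eta_n^2\big)\quad(n<N),
\end{equation}
where $\frac12\ge\eta_0\ge\eta_1\ge\dots>0$ and $|x_n|\le1$. Then (\ref{M}) holds with $M=e$. The oscillations in time and in space together create a drift that the averaged process does not have, as in a ratchet \cite{rei}.

\begin{proposition}
(i) For every $\nu>2$ there are two sequences of finite queues (\ref{ex}), with $\sum\ve_n^\nu$ bounded and $\Sigma\to\infty$, and a constant $c>0$, such that $\beta\le e^{-c\Sigma}\bar\beta$ along the first and $\beta\ge e^{c\Sigma}\bar\beta$ along the second.

\noindent (ii) There is a quasi-ergodic queue (\ref{ex}) with $N=\infty$, $\sum\pi_n=\infty$ and $\ve_n\le Kn^{-1/2}$ for $n\ge1$.
\end{proposition}

Thus the squares in $\Sigma$ cannot be replaced by any higher power in Theorem \ref{main} or in Theorem \ref{null}.

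\medskip
\pf The function $v(t)=\int_t^\infty a(s)e^{-2\int_t^s(a+b)}ds$ is periodic, takes values in $[0,\frac12]$, and solves $\dot v=2(a+b)v-a$. Averaging this equation, and its product with $v$, we find
\[
\chi:=2\av{av}-\tfrac12=4\av{(a+b)(v-\tfrac14)^2}\le\tfrac12 .
\]
If $\chi=0$, then $v=\frac14$ and $\dot v=0$ almost everywhere on $\{a+b>0\}$, which forces $a=b$. So $\chi>0$.

Take $h_n=n-w+(-1)^n\eta_nv$ and put $D_n=\eta_{n-1}-\eta_{n+1}$. For $0<n<N$, the terms of orders zero and one in $\eta_n$ cancel in $\dot h_n+(Lh)_n$, and
\[
\dot h_n+(Lh)_n=a\,(x_n+\tfrac12-2v)\,\eta_n^2+(a+b)\,O(\eta_n^3+D_n).
\]
Here $|\kappa_n|+\eta_n+D_n=O(\ve_n)$. By Lemma \ref{first}, (\ref{F}) and (\ref{phi}), both $p^*_n(t)$ and $F_n=F_n[h]$ equal $\pi_n\gamma_n(1+O(\omega_n))$. So wherever $\omega_n$ is small, $p_n^*$ is within a factor $2$ of $F_n$, and (\ref{dF}) gives
\begin{equation}\label{sl}
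\log(F_n/F_{n-1})=(x_n-\chi+O(\omega_n))\,\eta_n^2+O(D_n).
\end{equation}
On the other hand,
\begin{equation}\label{sp}
\log(\pi_n/\pi_0)=\sum_{k<n}x_k\eta_k^2+O(1).
\end{equation}

(i) Let $N$ be a large multiple of $4$, and let $\eta_n\equiv\eta=N^{-1/\nu}$. Put $x_n=x-\chi/2$ for $n<N/2$ and $x_n=x+\chi/2$ otherwise, where $x\in\{0,\chi\}$. Then $\sum\ve_n^\nu$ is bounded, and $\Sigma$ has the order $N\eta^2=N^{1-2/\nu}$. The term $O(\omega_n)$ in (\ref{sl}) is below $\chi/4$ in absolute value, except at a bounded number of states next to $0$ and $N$. By Lemma \ref{first}, these states affect $\bp^*$ only by bounded factors.

Call a sequence {\it almost monotone} if it is within a bounded factor of a monotone one. Call it a {\it valley} if its values at $N/4$ and $3N/4$ exceed its value at $N/2$ by a factor at least $e^{c'\Sigma}$, with $c'>0$ fixed. By (\ref{sl}) and (\ref{sp}), for $x=\chi$ the sequence $\pi$ is almost monotone and $\bp^*$ is a valley. For $x=0$ the roles are reversed. Furthermore,
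\[
\max_kR_{kk}\le\frac1{\bar\beta}\le\sum_kR_{kk},\qquad\frac1C\max_kR_{kk}(0)\le\frac1\beta\le C\sum_kR_{kk}(0).
\]
The first pair of inequalities follows from (\ref{R}). The second follows from the term $l=k$ in (\ref{key}), from (\ref{P}), and from $p_n^*(t)\le Cp_n^*(s)$.

Now $R_{kk}$ has the order $\min(\pi[0,k],\pi(k,N])/\pi_k$, and the same holds for $R_{kk}(0)$ with $\bp^*(0)$ in place of $\pi$. So an almost monotone sequence gives an inverse rate at most $KN^2$, and a valley gives one at least $e^{c'\Sigma}/K$. Since $\log N=o(\Sigma)$, assertion (i) follows.

(ii) Take $x_n=\chi/2$ and $\eta_n^2=\min\{\frac14,\frac4{\chi(n+1)}\}$. Then $\omega_n\to0$ and $\sum D_n<\infty$. By (\ref{sp}) and (\ref{sl}), $\pi_n=n^{2+o(1)}$ and $p^*_n=n^{-2+o(1)}$. So $\bp^*$ is summable, and the queue is quasi-ergodic, as in the proof of Theorem \ref{null}. \eop

\end{document}
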